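# A Short Proof of the Constant Factor Approximation for $k$-Median Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *$k$-median clustering with outliers*, one chooses $k$ facilities among $n$ points of a metric space and discards $m$ points, so as to minimize the total distance from the other points to the facilities. Chen proved that the optimum can be approximated within a constant factor in polynomial time. We give a short, self-contained proof of this theorem, with factor $8$ and running time $O(k^2n^2\log n)$. The algorithm is one loop of single swaps, and its analysis rests on one lemma.

## 1 Introduction

The *$k$-median* problem asks for $k$ points of a data set, called *facilities*, that minimize the sum of the distances from the data points to their nearest facilities. A few remote points can dictate the solution. For this reason, Charikar *et al.* [CKMN01] introduced *$k$-median with outliers*, in which any $m$ points may be left unserved.

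The difficulty is to respect the two budgets $k$ and $m$ at once. The algorithm of [CKMN01] achieves a constant factor by discarding more than $m$ points. Chen [Che08, Theorem 3.1] was the first to respect both budgets. He showed that a solution within a constant factor of the optimum can be computed in $O(k^2(k+m)^2n^3\log n)$ time. This is the theorem we reprove.

**Related work.** Chen's proof uses Lagrangian relaxation to obtain one solution with at most $k$ facilities and one with more, and it collapses the input onto the latter. If that solution has at least $k+2$ facilities, the two are merged greedily. If it has exactly $k+1$, he runs a *successive local search* with a growing penalty, whose long analysis depends on the structure of the collapsed instance.

Krishnaswamy, Li and Sandeep [KLS18] gave a second proof, with factor $7.081+\varepsilon$, which Gupta, Moseley and Zhou [GMZ21] improved to $6.994+\varepsilon$. This proof preprocesses the instance to strengthen a linear program whose integrality gap is otherwise unbounded. It then rounds iteratively, and treats the last fractional facilities separately. Recently, Jiang [Jia26] gave a combinatorial $(9+\varepsilon)$-approximation for squared distances. It combines a primal-dual algorithm, parametric search, a ball-growing partition, and dynamic programming with color coding.

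Without outliers, local search by single swaps gives factor $5$ (Arya *et al.* [AGK+04]), and Gupta and Tangwongsan [GT08] simplified the analysis. Local search also handles penalties for unserved points [HKK12]. With outliers, its local optima can be arbitrarily bad [Che08, Appendix A], but it gives bi-criteria guarantees that exceed either $k$ [FKRS19] or $m$ [GKLX21].

**Our contribution.** We show that successive local search solves the whole problem by itself, when run directly on the input. The proof needs no facility location subroutine, collapsed instance, merging, linear program or dynamic program. Beyond sorting and graph search, the only outside result we use is linear time selection.

Several ingredients are Chen's. These are the penalty objective, the growing penalty, the rule of returning the best neighbor ever seen, and the notion of capture with a distance threshold. So is the remark that a cheap swap which serves enough points ends the argument [Che08, proof of Lemma 6.19]. The test swaps and the rerouting of points follow [AGK+04, GT08].

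The new step is to test *twice* every optimal facility that is far from the current solution. The usual counting argument leaves enough room for the extra swaps, and they cancel the term that forces [GKLX21] to discard additional points.

Section 2 fixes notation, and Section 3 states the algorithm and the theorem. Section 4 derives the theorem from the main lemma, which is proved in Section 5. Section 6 concludes.

## 2 Preliminaries

Let $P$ be a set of $n\ge2$ points with a metric $d$. Evaluating a distance, or performing an arithmetic operation, takes constant time. We allow ties and zero distances, and assume nothing about the spread of $P$. Let $1\le k\le n$ and $0\le m<n$ (for $m\geq n$ there is nothing to serve). For $C,M\subseteq P$, write $d(C,p)=\min_{v\in C}d(v,p)$ and $\nu(C,M)=\sum_{p\in M}d(C,p)$.

**Definition 2.1 (Cost.)** A *solution* is a set $C\subseteq P$ of $k$ facilities. Its cost $A(C)$ is the sum of the $n-m$ smallest among the numbers $d(C,p)$, for $p\in P$. The minimum cost of a solution is denoted by $\mathrm{opt}$.

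### 2.1 The local search method

**Definition 2.2 (Penalty cost.)** For $\varrho>0$, the *penalty cost* $A_\varrho(C)$ is the sum of the $n-m$ smallest among the numbers $\min(d(C,p),\varrho)$, for $p\in P$.

**Definition 2.3 (Neighbors.)** The set $N(C)$ consists of the solutions $C'$ with $|C'\setminus C|\le1$. In particular, $C\in N(C)$.

### 2.2 A rough estimate of opt

The next lemma serves to limit the range of penalties. Its proof is a standard threshold graph argument, given in Appendix A.

**Lemma 2.4** *In $O(n^2\log n)$ time, one can compute a number $r\ge0$ and a solution $C_0$ such that $r\le\mathrm{opt}\le A(C_0)\le n^2r$.*

## 3 The algorithm

### 3.1 The algorithm SlowLS

Each round moves to the neighbor of least penalty cost, and then raises the penalty slightly. The output is the solution of least true cost among all the neighbors of the solutions visited.

> **Algorithm** SlowLS$(P,k,m)$
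>
> 1. Compute $r$ and $C_0$ by Lemma 2.4. If $r=0$, return $C_0$.
> 2. Set $i\leftarrow0$ and $\varrho_0\leftarrow r/n$.
> 3. While $\varrho_i\le6n^2r$:
>    - let $C_{i+1}$ minimize $A_{\varrho_i}$ over $N(C_i)$;
>    - set $\varrho_{i+1}\leftarrow\left(1+\frac1{12k}\right)\varrho_i$ and $i\leftarrow i+1$.
> 4. Return a solution minimizing $A$ over $N(C_0)\cup\dots\cup N(C_i)$.

### 3.2 The result

**Theorem 3.1** *The deterministic algorithm SlowLS runs in $O(k^2n^2\log n)$ time, and returns a set $C\subseteq P$ of $k$ facilities with $A(C)\le8\,\mathrm{opt}$.*

This implies Chen's theorem, including its time bound. The two assertions are proved in Lemma 4.3 and Lemma 4.4.

## 4 Intuition and Correctness

### 4.1 Intuition

For a tiny penalty, every solution has small penalty cost. For a huge penalty, a small penalty cost equals the true cost. So it suffices to keep the penalty cost at most $6\,\mathrm{opt}$ while the penalty grows. At that level, one increase adds about $\mathrm{opt}/(2k)$, and we want one swap to win this amount back.

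The usual analysis of local search inserts each optimal facility once, and removes each current facility up to twice. Here it meets two obstacles.

First, a swap earns nothing for serving more than $n-m$ points. However, every swap we test serves its points cheaply. If it serves that many, it is already a good solution, and step 4 will see it.

Second, a point that we serve and the optimum discards may be dropped twice, at a price of $2\varrho$. A point that the optimum serves and we do not is picked up only once, saving $\varrho$. The imbalance can be of order $m\varrho$, which is unrelated to $\mathrm{opt}$. Consider a point of the second kind. If its optimal facility is far from all our facilities, we insert that facility twice, and save $2\varrho$. If the facility is near, the point already costs at least $\varrho/3$ in the optimum, so the missing $\varrho$ can be charged to $\mathrm{opt}$.

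### 4.2 Correctness

**Observation 4.1** *Let $C$ be a solution, $M\subseteq P$, and $\varrho>0$.*

- *(i) If $|M|\ge n-m$, then $A(C)\le\nu(C,M)$.*
- *(ii) If $|M|\le n-m$, then $A_\varrho(C)\le\nu(C,M)+\varrho\,(n-m-|M|)$.*
- *(iii) If $\lambda\ge1$, then $A_{\lambda\varrho}(C)\le\lambda A_\varrho(C)$.*
- *(iv) If $A_\varrho(C)<\varrho$, then $A(C)=A_\varrho(C)$.*

*Proof:* For (i) and (ii), shrink or extend $M$ to exactly $n-m$ points. Part (iii) holds term by term. In (iv), every term of $A_\varrho(C)$ is smaller than $\varrho$, so none was truncated. ∎

The following is the main lemma. We prove it in Section 5.

**Lemma 4.2** *For every solution $C$ and every $\varrho>0$, some $C'\in N(C)$ satisfies at least one of*

$$\text{(a)}\quad A(C')\le A_\varrho(C)+2\,\mathrm{opt},\qquad\qquad\text{(b)}\quad A_\varrho(C')\le\Big(1-\frac1{2k}\Big)A_\varrho(C)+\frac{5\,\mathrm{opt}}{2k}.$$

**Lemma 4.3** *The solution returned by SlowLS costs at most $8\,\mathrm{opt}$.*

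*Proof:* If $r=0$ then $A(C_0)=0$. Let $r>0$, and suppose that every solution considered in step 4 costs more than $8\,\mathrm{opt}$. We show by induction that, throughout the run,

$$A_{\varrho_i}(C_i)\le6\,\mathrm{opt}.\tag{1}$$

Initially, $A_{\varrho_0}(C_0)\le n\varrho_0=r\le\mathrm{opt}$. Assume (1) at the start of round $i$, and apply Lemma 4.2 to $C_i$ and $\varrho_i$. Alternative (a) would give a member of $N(C_i)$ of cost at most $8\,\mathrm{opt}$. Hence (b) holds, and the choice of $C_{i+1}$ gives $A_{\varrho_i}(C_{i+1})\le(6-\frac1{2k})\,\mathrm{opt}$. By Observation 4.1 (iii),

$$A_{\varrho_{i+1}}(C_{i+1})\le\Big(1+\frac1{12k}\Big)\Big(1-\frac1{12k}\Big)\,6\,\mathrm{opt}\le6\,\mathrm{opt}.$$

This proves (1). When the loop ends, $\varrho_i>6n^2r\ge6\,\mathrm{opt}$. By (1) and Observation 4.1 (iv), we get $A(C_i)\le6\,\mathrm{opt}$. This is a contradiction, since step 4 considers $C_i$. ∎

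**Lemma 4.4** *SlowLS runs in $O(k^2n^2\log n)$ time.*

*Proof:* The penalty at least doubles every $12k$ rounds, and the loop ends once it has grown by a factor exceeding $6n^3$. So there are $O(k\log n)$ rounds.

Fix $i$ and $v\in C_i$. We tabulate $d(C_i\setminus\{v\},p)$ for all $p$ in $O(kn)$ time (the value is $\infty$ if $k=1$). For each of the at most $n$ replacements of $v$, the table gives the distances from all points to the new solution in $O(n)$ time. Both of its costs then follow in $O(n)$ time, since the $j$th smallest of $n$ numbers can be found deterministically in linear time [BFP+73]. Thus all of $N(C_i)$ is evaluated in $O(k^2n+kn^2)=O(kn^2)$ time. Step 1 takes $O(n^2\log n)$ time. ∎

**Remark 4.5** For $0<\varepsilon\le1$, one may use the growth factor $1+\frac{\varepsilon}{12k}$ in step 3. Since $(1+\frac\varepsilon{12k})(5+\varepsilon-\frac\varepsilon{2k})\le5+\varepsilon$, the same induction works with $5+\varepsilon$ in place of $6$ in (1). This gives factor $7+\varepsilon$ in $O(\varepsilon^{-1}k^2n^2\log n)$ time.

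## 5 Proof of Lemma 4.2

### 5.1 Notations and assumptions

All ties below are broken arbitrarily.

Fix an optimal solution $O$. Let $W$ be the set of the $n-m$ points closest to $O$, and partition it into clusters $W_x$, for $x\in O$, by nearest facility. Put $o_p=d(O,p)$, so that $\sum_{p\in W}o_p=\mathrm{opt}$.

Let $U=\{p\in P: d(C,p)<\varrho\}$, and partition it into clusters $U_v$, for $v\in C$, by nearest facility. Put $c_p=\min(d(C,p),\varrho)$, so that $c_p=\varrho$ outside $U$.

We assume that no member of $N(C)$ satisfies (a), and prove (b). If $|U|\ge n-m$, then $A(C)=A_\varrho(C)$ and $C$ itself satisfies (a). Hence $\Delta=n-m-|U|$ is positive, and

$$A_\varrho(C)=\sum_{p\in U}c_p+\varrho\Delta=\sum_{p\in P}c_p-m\varrho.\tag{2}$$

**Definition 5.1 (Near, far, and capture.)** A facility $x\in O$ is *near* if $d(C,x)\le2\varrho/3$, and *far* otherwise. A near facility is *captured* by its nearest facility in $C$. A far facility is not captured. Let $W_{\rm near}$ and $W_{\rm far}$ be the unions of the clusters $W_x$ over the near and the far facilities, respectively.

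### 5.2 The test swaps

**Claim 5.2** *There is a list of at most $2k$ pairs $(v,x)\in C\times O$, with repetitions allowed, such that*

- *(i) every near facility of $O$ is the second entry of exactly one pair, and every far facility of exactly two;*
- *(ii) every facility of $C$ is the first entry of at most two pairs;*
- *(iii) in each pair $(v,x)$, the facility $v$ captures no facility other than $x$.*

*Proof:* Let $k_0$, $k_1$ and $k_2$ count the facilities of $C$ that capture zero, one, and at least two facilities, respectively. Pair each of the $k_1$ facilities with the one it captures. This leaves $a$ near and $b$ far facilities of $O$, where $a+b=k-k_1=k_0+k_2$ and $a\ge2k_2$. The number of pairs they require is

$$a+2b=2(k_0+k_2)-a\le2k_0.$$

So we can complete the list using the facilities that capture nothing, each at most twice. By (ii), the list has at most $2k$ pairs. ∎

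### 5.3 Bounding one swap

Define the *loss* of a point $p\in U$ to be $\ell_p=2o_p$ if $p\in W_{\rm near}$, and $\ell_p=\varrho-c_p$ otherwise. For $p\notin U$, put $\ell_p=0$. All losses are non-negative.

**Claim 5.3** *For every pair $(v,x)$ in the list, some $C'\in N(C)$ satisfies*

$$A_\varrho(C')-A_\varrho(C)\le\sum_{p\in W_x}(o_p-c_p)+\sum_{p\in U_v}\ell_p.$$

*Proof:* Let $C'=(C\setminus\{v\})\cup\{x\}$ if $x\notin C$, and $C'=C$ otherwise. In both cases, $C'$ is a neighbor that contains $x$ and $C\setminus\{v\}$. We give each point $p$ a price $c'_p$, by the first rule below that applies.

1. If $p\in W_x$, serve it by $x$, and set $c'_p=o_p$.
2. If $p\in U\setminus U_v$, serve it by its facility in $C$, and set $c'_p=c_p$.
3. If $p\in U_v\cap W_{\rm near}$, then $p\in W_y$ for a near facility $y\ne x$. By Claim 5.2 (iii), $y$ is captured by some $u\ne v$. Serve $p$ by $u$, and set $c'_p=c_p+2o_p$. This price covers the distance, because
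$$d(u,p)\le d(u,y)+o_p\le d(v,y)+o_p\le c_p+2o_p.$$
4. Otherwise, leave $p$ unserved, and set $c'_p=\varrho$.

Let $M$ be the set of served points. By (2),

$$\nu(C',M)\le\sum_{p\in M}c'_p\le\sum_{p\in U}c_p+2\sum_{p\in W}o_p\le A_\varrho(C)+2\,\mathrm{opt}.$$

Since $C'$ does not satisfy (a), Observation 4.1 (i) shows that $|M|<n-m$. Observation 4.1 (ii) now gives

$$A_\varrho(C')\le\sum_{p\in M}c'_p+\varrho\,(n-m-|M|)=\sum_{p\in P}c'_p-m\varrho.$$

Subtract (2) from this inequality. The difference $c'_p-c_p$ equals $o_p-c_p$ on $W_x$, equals $\ell_p$ on $U_v\setminus W_x$, and is zero elsewhere. Adding the non-negative losses of the points in $U_v\cap W_x$ yields the claim. ∎

### 5.4 Putting things together

Let $D=\min_{C'\in N(C)}A_\varrho(C')-A_\varrho(C)$. As $C\in N(C)$, we have $D\le0$. Sum Claim 5.3 over the at most $2k$ pairs of the list. By Claim 5.2 (i) and (ii),

$$2kD\le\sum_{p\in P}t_p,\qquad\text{where }\ t_p=w_p\,(o_p-c_p)+2\ell_p,\tag{3}$$

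and $w_p$ is $1$ on $W_{\rm near}$, $2$ on $W_{\rm far}$, and $0$ outside $W$.

**Claim 5.4** *For every $p\in P$,*

$$t_p\le(5o_p-2\varrho)\,\mathbf 1[p\in W]+(2\varrho-c_p)\,\mathbf 1[p\in U].$$

*Proof:* Both sides vanish if $p\notin U\cup W$. The table lists the other cases. For $p\in W$, let $y$ be the facility with $p\in W_y$.

| Position of $p$ | $t_p$ | Right side | Reason |
|---|---|---|---|
| $U\cap W_{\rm near}$ | $5o_p-c_p$ | $5o_p-c_p$ | equality |
| $U\cap W_{\rm far}$ | $2o_p-4c_p+2\varrho$ | $5o_p-c_p$ | $o_p+c_p\ge d(C,y)>2\varrho/3$ |
| $U\setminus W$ | $2\varrho-2c_p$ | $2\varrho-c_p$ | $c_p\ge0$ |
| $W_{\rm near}\setminus U$ | $o_p-\varrho$ | $5o_p-2\varrho$ | $o_p\ge d(C,p)-d(C,y)\ge\varrho/3$ |
| $W_{\rm far}\setminus U$ | $2o_p-2\varrho$ | $5o_p-2\varrho$ | $o_p\ge0$ |

In each row, the last column shows that $t_p$ is at most the right side. ∎

Since $|W|-|U|=\Delta>0$, combining (3), Claim 5.4 and (2) gives

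$$2kD\le5\,\mathrm{opt}-\sum_{p\in U}c_p-2\varrho\Delta\le5\,\mathrm{opt}-A_\varrho(C).$$

Thus the neighbor of least penalty cost satisfies (b). This proves Lemma 4.2, and with it Theorem 3.1. ∎

## 6 Conclusions

A slowly growing penalty and one swap per round suffice to approximate $k$-median with outliers within a constant factor. The bound $7+\varepsilon$ of Remark 4.5 is slightly weaker than the $6.994+\varepsilon$ of [GMZ21]. It consists of the classical factor $5$ for single swaps, plus $2$ for the swap in alternative (a). Natural next steps are to exchange several facilities per round, and to decide whether the additional $2$ can be avoided.

## A Proof of Lemma 2.4

For $t\ge0$, let $G_t$ be the graph on $P$ that joins two points when their distance is at most $t$. Call $t$ *feasible* if some collection of at most $k$ connected components of $G_t$ contains at least $n-m$ points. This property is monotone in $t$, and it holds for the largest distance. It can be tested in $O(n^2)$ time by taking the largest components. Let $r$ be the least feasible value. It is zero or an inter-point distance, so sorting and binary search find it in $O(n^2\log n)$ time.

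Every point served by an optimal solution lies within distance $\mathrm{opt}$ of one of its $k$ facilities. Hence $\mathrm{opt}$ is feasible, and $r\le\mathrm{opt}$.

Take a collection of components witnessing that $r$ is feasible. Pick one point from each, and add arbitrary points to obtain a set $C_0$ of size $k$. At least $n-m$ points are joined to $C_0$ by paths of fewer than $n$ edges in $G_r$. Each of them is within distance $nr$ of $C_0$, so $\mathrm{opt}\le A(C_0)\le n^2r$. ∎
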